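# Convex Velocity Sets and Mirror Symmetry of Finitely Redundant Controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Weak maximum principles for nonsmooth mixed constraints have been derived assuming that a small ball of controls produces a convex velocity set. We ask how a map can fold if it has this property for every ball in its domain. For continuous maps on a ball of $\mathbb R^k$, $k\geqslant2$, with discrete fibres, we prove that every fold is an exact symmetry in a sphere or a hyperplane, and that the fibres are locally the orbits of a finite reflection group. On the whole of $\mathbb R^k$ we determine exactly which partitions into discrete fibres occur. No differentiability or openness is assumed. For semialgebraic maps with $k$-dimensional image, discreteness of the fibres is automatic.*

## 1 Introduction

This paper concerns a convexity hypothesis used in the study of the problem (P)

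$$\left\{\begin{array}{ll}\text{Minimize } l(x(0),x(1)) \text{ subject to}&\\ \dot x(t)=f(t,x(t),u(t)),\quad g(t,x(t),u(t))\leqslant0&\text{a.e. }t\in[0,1],\\ u(t)\in U(t)\subset\mathbb R^k&\text{a.e. }t\in[0,1],\\ (x(0),x(1))\in C.&\end{array}\right.$$

For a weak minimizer $(\bar x,\bar u)$ only the controls in $U_\delta(t)=U(t)\cap(\bar u(t)+\delta\mathbb B)$ matter. Following [5], de Pinho and Silva [6] work with the convexity of one of the sets

(IH) $\quad\{(f(t,x,u),g(t,x,u)):u\in U_\delta(t)\}$,

(CC) $\quad\{(f(t,x,u),g^+(t,x,u)+s):u\in U_\delta(t),\ s\geqslant0\}$,

and they regard CC as a serious restriction. The minimizer is not known in advance, so it is natural to ask which nonsmooth data satisfy these hypotheses for all reference controls and all small radii.

For regular smooth maps much is known. Polyak [9] proved that a $C^{1,1}$ map with surjective derivative sends small balls onto convex sets. Extensions are given in [1], [8] and [12], and an exact criterion for $C^{1,1}$ diffeomorphisms in [10]. Uderzo [12] asks about nonsmooth maps. All these results concern open maps. They do not explain why

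$$(|u_1|,u_2)\qquad\text{and}\qquad u/\max\{1,|u|^2\}$$

send every disc onto a convex set, whereas

$$(\max\{u_1,-2u_1\},u_2)\qquad\text{and}\qquad(|u_1-u_2^2|,u_2)\tag{1}$$

fail to do so for arbitrarily small discs.

We show that the explanation is symmetry. Let $k\geqslant2$, and let a continuous map with discrete fibres have convex images of balls. Then the set where it fails to be locally injective is a locally finite union of spheres and hyperplanes, and the map is invariant under reflection in each of them (Theorem 4.1). It is classical that folding Euclidean space onto a chamber of a reflection group sends balls to convex sets. Theorem 4.2 gives a converse, in which groups of inversions also appear. Section 5 treats semialgebraic and piecewise affine data and returns to (P).

## 2 Preliminaries

Throughout, $k\geqslant2$, the set $\Omega$ is an open ball of $\mathbb R^k$ or $\mathbb R^k$ itself, and $\Phi:\Omega\to\mathbb R^N$ is continuous. A *ball*, without qualification, is a closed Euclidean ball of positive radius contained in $\Omega$. It is *rational* if its centre and radius are. We write $\mathbb B$ for the closed unit ball, $[h]=h/|h|$, $Y=\Phi(\Omega)$ and $Z_y=\Phi^{-1}(y)$.

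Hyperplanes count as spheres. The *reflection* $\sigma_M$ in a sphere $M$ is the inversion in $M$, or the Euclidean reflection if $M$ is flat. A *Möbius map* is a product of reflections, acting on $\mathbb R^k\cup\{\infty\}$. We use these standard facts (see [2]).

- Möbius maps that agree on a nonempty open set are equal.
- If a Möbius map is neither the identity nor a reflection, its fixed points lie in a sphere of dimension at most $k-2$.
- A finite Möbius group is conjugate to a subgroup of $O(k+1)$ acting on $S^k$, and to a subgroup of $O(k)$ if it fixes a point.

A *symmetry* of $\Phi$ is a Möbius map $\gamma$ such that $\Phi\circ\gamma=\Phi$ on some nonempty open subset of $\Omega\cap\gamma^{-1}\Omega$. A *mirror* is a sphere $M$ meeting $\Omega$ such that $\sigma_M$ is a symmetry.

We need two classical theorems. The first is a consequence of the Černavskii–Väisälä theorem ([13], [11, Ch. I]). The second combines Reshetnyak's convergence theorem with the Gehring–Reshetnyak form of Liouville's theorem [11, Chs. I and VI].

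**(A)** *A continuous open map with discrete fibres, from an open subset of $\mathbb R^k$ to $\mathbb R^k$, is injective near every point where its local degree is $\pm1$.*

**(B)** *Suppose smooth maps $\sigma_j$ from a domain of $\mathbb R^k$ to $\mathbb R^k$ satisfy $|D\sigma_j|^k\leqslant K_j\det D\sigma_j$ in the operator norm, with $K_j\to1$. If they converge locally uniformly to an injective map, that map is holomorphic when $k=2$ and Möbius when $k\geqslant3$. In particular it is smooth with invertible derivative.*

## 3 Auxiliary Results: Interior Velocities

In this section we assume convexity of ball images and finite redundancy:

**(CB)** $\Phi(B)$ is convex for every ball $B$.

**(FR)** Every fibre $Z_y$ is discrete, that is, it has finitely many points in each ball.

The set $Y$ is convex, being an increasing union of convex sets. We replace $\mathbb R^N$ by the affine hull of $Y$, identified with $\mathbb R^d$. We repeatedly use the following observation.

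**(L)** *Let $y\in\Phi(B)$ and let $T$ be a closed half-space with $y\in\partial T$. If $\Phi$ maps a neighbourhood of $Z_y\cap B$ into $T$, then $\Phi(B)\subset T$.*

Indeed, by compactness all points of $\Phi(B)$ near $y$ lie in $T$, and $\Phi(B)$ is convex.

Call $u$ an *open point* if $\Phi$ maps every neighbourhood of $u$ onto a neighbourhood of $\Phi(u)$ in $\mathbb R^d$. If $u$ is not open, CB shows that some neighbourhood of $u$ is mapped into a closed half-space with $\Phi(u)$ on its boundary.

**Lemma 3.1** *Let $u$ be an open point and $y=\Phi(u)$, and let the ball $u+\rho\mathbb B$ meet $Z_y$ only at $u$. There is a continuous odd map $e_u:S^{d-1}\to S^{k-1}$ such that*

$$\big|[z-u]-e_u([\Phi(z)-y])\big|\leqslant 2|z-u|/\rho\qquad(0<|z-u|\leqslant\rho).\tag{2}$$

*Moreover $d=k$, and the local degree of $\Phi$ at $u$ is $\pm1$. If a ball $B$ has $u$ on its boundary, with inner unit normal $\nu$, and $\eta\cdot(\Phi-y)\geqslant0$ on $B$ for some $\eta\neq0$, then*

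$$e_u(v)\cdot\nu>0\ \Longrightarrow\ \eta\cdot v>0.\tag{3}$$

*Proof.* Let $z,z'\neq u$ lie in $u+\rho\mathbb B$, with $y$ on the segment from $\Phi(z)$ to $\Phi(z')$. Put $a=[z-u]$ and $a'=[z'-u]$. We claim that

$$|a+a'|\leqslant 2\max\{|z-u|,|z'-u|\}/\rho .$$

Otherwise $z$ and $z'$ lie in the open ball with centre $u+\frac\rho2[a+a']$ and radius $\rho/2$. A slightly smaller closed ball then contains both and misses $Z_y$, contrary to CB.

Given a unit vector $v$, openness provides $z'_j\to u$ with $[\Phi(z'_j)-y]=-v$. Let $-e_u(v)$ be a cluster point of $[z_j'-u]$. The claim gives (2), and (2) applied to $z_j'$ gives $e_u(-v)=-e_u(v)$.

Let $v_j\to v$ and $0<r<\rho$. For a small fixed $t>0$, choose $z_j\in u+r\mathbb B$ with $\Phi(z_j)=y+tv_j$. Every cluster point of $z_j$ is a preimage of $y+tv$, so (2) gives $\limsup|e_u(v_j)-e_u(v)|\leqslant4r/\rho$. Since $r$ is arbitrary, $e_u$ is continuous.

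By (2), the map $a\mapsto e_u([\Phi(u+ra)-y])$ is homotopic to the identity of $S^{k-1}$. It factors through $S^{d-1}$. Homology in degree $k-1$ shows that $d=k$ and that both factors have degree $\pm1$.

Finally, suppose $e_u(v)\cdot\nu>0$. By (2), the preimages of $y+tv$ close to $u$ lie in $B$, so $\eta\cdot v\geqslant0$. The same holds for unit vectors near $v$, so the inequality is strict. ∎

Open points exist. Almost every $y\in Y$ avoids the boundaries of the convex sets $\Phi(B)$ with $B$ rational, and every preimage of such a $y$ is open. Thus $d=k$. Applying this with the interior of a ball in place of $\Omega$, we find that *every $\Phi(B)$ has nonempty interior in $\mathbb R^k$*. Hence

$$G:=\Phi^{-1}(\operatorname{int}Y)$$

is open and dense in $\Omega$.

The next notion comes from Delaunay's empty sphere method [4]. Distinct points $u,u'\in Z_y$ are *adjacent* if some ball, called a *witness*, has both on its boundary and contains no other point of $Z_y$. Balls sufficiently close to a witness also contain no other point of $Z_y$.

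**Lemma 3.2** *Any two points of a fibre are joined by a finite chain of successively adjacent points.*

*Proof.* Split the fibre into two nonempty classes. It suffices to find an adjacent pair with one point in each. Fix a ball meeting both classes. Among the balls inside it that meet both, take one of least radius, $B=c+r\mathbb B$. No point of the fibre is interior to $B$, since otherwise we could contract $B$ slightly towards a point of the other class.

The points of the fibre in $B$ are therefore the vertices of a polytope. Its graph is connected, so some edge has its endpoints $u,u'$ in different classes. Choose an affine function $\ell$ vanishing at $u,u'$ and positive at the other vertices. For small $\varepsilon>0$, the ball $\{z:|z-c|^2-r^2+\varepsilon\ell(z)\leqslant0\}$ is a witness. ∎

**Proposition 3.3** *The restriction of $\Phi$ to $G$ is a local homeomorphism.*

*Proof.* By Lemma 3.1 and (A), it suffices to show that every point of $G$ is open.

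Let $u,u'\in Z_y$ be adjacent, with witness $B_0$. Suppose a neighbourhood of $u'$ is mapped into the half-space $T=\{w:\eta\cdot(w-y)\geqslant0\}$. Consider balls $B$ close to $B_0$ with $u\in\partial B$ and $u'\in\operatorname{int}B$. Slightly smaller concentric balls meet $Z_y$ only at $u'$, so (L) and continuity give $\Phi(B)\subset T$. In the limit,

$$\Phi(B_0)\subset T.\tag{4}$$

The inner normals at $u$ of these balls $B$ fill a nonempty open subset of $S^{k-1}$. If $u$ were open, take a unit vector $v\perp\eta$. By (3) and oddness, $e_u(v)$ would be orthogonal to all these normals, which is impossible. By Lemma 3.2, in each fibre either all points are open or none is.

Now suppose $u\in G$ is not open. Choose a ball $B'$ centred at $u$, containing no other point of its fibre, such that $\Phi(u)$ lies on the boundary of the convex body $K=\Phi(B')$. Every $w\in\partial K$ near $\Phi(u)$ lies in $\operatorname{int}Y\setminus\Phi(\partial B')$. It has a preimage interior to $B'$, which is not open. So no point of $Z_w$ is open.

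For almost every such $w$, with respect to surface measure on $\partial K$, two further properties hold:

- $\partial K$ has a tangent hyperplane $\Pi$ at $w$;
- $w$ is a density point of $\partial K\cap\Phi(B)$ for every rational ball $B$ with $w\in\Phi(B)$.

Fix one such $w$. Then $\Pi$ is the only hyperplane that can support any of these sets $\Phi(B)$ at $w$. Hence each point of $Z_w$ has a neighbourhood mapped into one of the two closed half-spaces bounded by $\Pi$.

If both half-spaces occur, they occur at an adjacent pair. Then (4) puts the image of a ball inside $\Pi$, which is impossible. If only one occurs, (L) puts all of $Y$ in it, contradicting $w\in\operatorname{int}Y$. ∎

## 4 The Case of Finite Redundancy

**Theorem 4.1** *Let $k\geqslant2$, let $\Omega$ be an open ball of $\mathbb R^k$ or $\mathbb R^k$ itself, and let $\Phi:\Omega\to\mathbb R^N$ be continuous. Assume CB and FR. Then $Y$ is a convex set of dimension $k$, and the following hold.*

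*(i) Every symmetry $\gamma$ satisfies $\Phi\circ\gamma=\Phi$ on the whole of $\Omega\cap\gamma^{-1}\Omega$, and is a product of reflections in mirrors. We have $\Phi(u)=\Phi(u')$ if and only if $u'=\gamma u$ for some symmetry $\gamma$.*

*(ii) The mirrors form a locally finite family in $\Omega$. For $u\in\Omega$ the following are equivalent: $u$ lies on a mirror; $\Phi$ is not injective near $u$; $\Phi(u)$ lies on the relative boundary of $Y$.*

*(iii) The symmetries fixing a point $u_0\in\Omega$ form a finite group $\Gamma(u_0)$. It is generated by the reflections in the mirrors through $u_0$, and is Möbius conjugate to a reflection subgroup of $O(k)$. For $u,u'$ near $u_0$, we have $\Phi(u)=\Phi(u')$ if and only if $u'\in\Gamma(u_0)u$.*

*(iv) The map $\Phi:\Omega\to Y$ is open for the relative topology of $Y$.*

The proof is given in Section 6. On the whole space the theorem yields an exact classification.

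**Theorem 4.2** *Let $k\geqslant2$. A partition of $\mathbb R^k$ consists of the fibres of a continuous map satisfying CB and FR on $\mathbb R^k$ if and only if it consists of the traces on $\mathbb R^k$ of the orbits of*

*(a) a discrete group generated by reflections in hyperplanes, or*

*(b) a finite group generated by reflections in spheres.*

*The trivial group is allowed. In both cases the map can be chosen Lipschitz.*

*Proof.* Given $\Phi$, Theorem 4.1(i) shows that its symmetries form a group $\Gamma$ generated by reflections, whose orbits give the fibres. By (iii), stabilizers of points of $\mathbb R^k$ are finite.

If all mirrors are flat, $\Gamma$ is a group of isometries with discrete orbits and finite stabilizers, and we have (a). Otherwise some $\gamma\in\Gamma$ moves $\infty$. The identity $\Phi=\Phi\circ\gamma$ then extends $\Phi$ continuously to $\mathbb R^k\cup\{\infty\}$, still with discrete fibres. By compactness the orbits are finite, and we have (b).

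For the converse we use standard properties of chambers [3, Ch. V]. In case (a), let $\Delta$ be a closed chamber, and let $\pi(u)$ be the unique point of $\Gamma u\cap\Delta$. We have $|c-z|\leqslant|\gamma c-z|$ for $c,z\in\Delta$ and $\gamma\in\Gamma$. Hence $\pi$ is Lipschitz, and

$$\pi(c+r\mathbb B)=\Delta\cap(\pi(c)+r\mathbb B)$$

is convex.

In case (b), with $\Gamma$ nontrivial, identify $\mathbb R^k\cup\{\infty\}$ conformally with $S^k$ so that $\Gamma\subset O(k+1)$. Let $\Delta\subset\mathbb R^{k+1}$ and $\pi$ be as before. A ball becomes a cap $\{z\in S^k:c\cdot z\geqslant t\}$, which $\pi$ maps onto $\{z\in S^k\cap\Delta:\pi(c)\cdot z\geqslant t\}$.

Choose a unit vector $\theta\in\Delta$ in the span of the roots. Then $\theta\cdot z\geqslant0$ on $\Delta$. The orthogonal projection $P$ onto $\theta^\perp$ is injective on the hemisphere $\theta\cdot z\geqslant0$. It maps the part of this hemisphere where $b\cdot z\geqslant t$ onto

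$$\big\{w\in\theta^\perp:\ |w|\leqslant1,\ \ b\cdot w+(b\cdot\theta)\sqrt{1-|w|^2}\geqslant t\big\}.$$

This set is convex when $b\cdot\theta\geqslant0$, which holds for $b=\pi(c)$ and for the inner normals of the walls of $\Delta$. Intersecting these sets shows that $\Phi=P\circ\pi$ satisfies CB. It is Lipschitz and has the required fibres. ∎

## 5 Tame Data and Mixed Constraints

Call $\Phi$ *tame* if its restriction to each ball is definable in an o-minimal expansion of the real field [7]. This includes semialgebraic maps, and maps built from real analytic functions by finitely many maxima and minima.

**Proposition 5.1** *Let $\Phi$ be continuous and tame and satisfy CB. If $Y$ is not contained in an affine subspace of dimension $k-1$, then FR holds, so Theorem 4.1 applies.*

*Proof.* Passing to the interior of an arbitrarily large ball in $\Omega$, we may assume that $\Phi$ is definable. Definable maps do not raise dimension, so we may take $N=k$. By dimension theory and uniform finiteness [7], there are a closed nowhere dense set $E\subset\mathbb R^k$ and an integer $q$ such that each $y\notin E$ has at most $q$ preimages.

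Let $S$ be the closure in $\Omega$ of the nonempty open set $\Phi^{-1}(\mathbb R^k\setminus E)$. If $\operatorname{int}B$ meets $S$, then $\Phi$ has finite fibres on a ball inside $B$. So $\Phi(B)$ is a convex body, and

$$\Phi(B)=\operatorname{cl}(\Phi(B)\setminus E)=\Phi(B\cap S).\tag{5}$$

Suppose instead that $B$ misses $S$. Enlarge it through strictly nested balls until it first touches $S$, and then contract slightly towards a contact point $s$. This gives a ball $B'\supset B$ with $B'\cap S=\{s\}$. Applying (5) to balls decreasing to $B'$ gives $\Phi(B)=\{\Phi(s)\}$. Thus the image of every ball is a point or a convex body.

Fix $y\in Y$. Let $A$ be the set of points $u$ for which some ball $B_u$ satisfies $B_u\cap Z_y=\{u\}$. This set is definable. Taking nearest points in $Z_y$ shows that it is dense in the boundary of $Z_y$ relative to $\Omega$.

If $A$ were infinite, it would be uncountable. Then $q+1$ of the bodies $\Phi(B_u)$ would contain a common open ball $V$, and hence would contain $y+t(V-y)$ for $0<t<1$. Choose $y_t$ in this set and outside $E$. As $t\downarrow0$, its preimages in $B_u$ tend to $u$. So $y_t$ has $q+1$ distinct preimages for small $t$, a contradiction.

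Therefore $Z_y$ has finite boundary in $\Omega$. Since $k\geqslant2$ and $Z_y\neq\Omega$, the set $Z_y$ is finite. ∎

For piecewise affine data we obtain a complete local list.

**Corollary 5.2** *Let $\Phi$ be continuous and piecewise affine, with finitely many pieces and $k$-dimensional image, and assume CB. Near each point, $\Phi$ is the folding map of a finite Euclidean reflection group followed by an injective affine map. Every such composition satisfies CB.*

*Proof.* By Proposition 5.1, each full-dimensional piece is injective. The mirrors therefore lie in the boundaries of the pieces, and so they are flat.

Let $u\in G$ be relatively interior to a facet shared by two pieces with linear parts $A$ and $A'$, and let $h$ point into the first piece. By (2), $e_u([Ah])=[h]$, so $e_u([-Ah])=[-h]$. Near $u$, the preimage of the ray from $\Phi(u)$ in direction $-Ah$ is a ray. By (2) its direction is $-h$, so $A'h$ is parallel to $Ah$. This holds for an open set of $h$, and $A=A'$ along the facet. Hence $A=A'$.

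Faces of lower dimension do not disconnect a chamber. Thus, near any point $u_0$, the map $\Phi$ is affine on a chamber of $\Gamma(u_0)$, and Theorem 4.1(iii) gives the factorization. The last assertion follows from the proof of Theorem 4.2. ∎

We now return to (P), with Hamiltonian $H(t,x,p,r,u)=p\cdot f(t,x,u)+r\cdot g(t,x,u)$.

**Corollary 5.3** *Let $k\geqslant2$ and $U(t)=\mathbb R^k$, and fix $(t,x)$. Suppose the set in IH is convex for every value of $\bar u(t)$ and every radius at most $\delta$. Suppose also that $\Phi=(f,g)(t,x,\cdot)$ is continuous with discrete fibres. Then:*

*(a) on each open ball of radius $\delta$, either $\Phi$ is injective, or $f(t,x,\cdot)$ and $g(t,x,\cdot)$ have a common mirror;*

*(b) every local maximizer $u_0$ of $H(t,x,p,r,\cdot)$ maximizes it over $u_0+\delta\mathbb B$.*

*With CC in place of IH, the same holds for $\Phi=f(t,x,\cdot)$, with $g$ omitted from (a) and $r=0$ in (b).*

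*Proof.* In both cases $\Phi$ satisfies CB on each open ball of radius $\delta$. For CC this follows by projecting onto the first component. Theorem 4.1(i) gives (a). By (iv), $\Phi(u_0)$ is a local maximizer of a linear function on the convex set $Y$, which gives (b). ∎

This accounts for the maps in (1). The first folds along a line but is not symmetric in it. The second folds along a parabola.

These results need convexity for all the balls considered, whereas [5] and [6] need it only around one reference control. Except in Corollary 5.2, we describe the fibres and do not classify the injective maps that may follow a folding. We leave open whether Lipschitz continuity can replace tameness in Proposition 5.1.

## 6 Proof of Theorem 4.1

By Section 3 we may take $N=k$, and $\Phi$ is a local homeomorphism on the dense open set $G$. Put $\Sigma=\Omega\setminus G$. If $u,u'\in G$ lie in one fibre, there is a unique germ of homeomorphism $\sigma$ with $\sigma(u)=u'$ and $\Phi\circ\sigma=\Phi$. We call it the *transition* from $u$ to $u'$. The proof has six steps.

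**Step 1:** *The transition between adjacent points $u,u'\in G$ is smooth and satisfies*

$$D\sigma(z)=\lambda(z)R(z),\qquad\lambda>0,\tag{6}$$

*where $R=I-2ww^T/|w|^2$ and $w(z)=\sigma(z)-z$.*

Let $\nu_0$ be the inner normal at $u$ of a witness. Take $z$ near $u$ and $\nu$ in a small open neighbourhood $\mathcal N\subset S^{k-1}$ of $\nu_0$. Let $B$ be the ball with $z$ and $\sigma(z)$ on its boundary and inner normal $\nu$ at $z$. Its inner normal at $\sigma(z)$ is $R(z)\nu$. It is close to the witness, so by compactness and local injectivity at $u$ and $u'$ it contains no other preimage of $\Phi(z)$.

The convex set $\Phi(\operatorname{int}B)$ therefore omits $\Phi(z)$. So $\eta\cdot(\Phi-\Phi(z))\geqslant0$ on $B$ for some $\eta\neq0$. Applying (3) at both $z$ and $\sigma(z)$, and using oddness, we get

$$\big(e_z(v)\cdot\nu\big)\,\big(R(z)e_{\sigma(z)}(v)\cdot\nu\big)\geqslant0\qquad(v\in S^{k-1},\ \nu\in\mathcal N).$$

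Let $\mathcal D$ be the nonempty open set of unit vectors orthogonal to some element of $\mathcal N$. If $e_z(v)\in\mathcal D$, the first factor changes sign within $\mathcal N$, and the second must change sign across the same hyperplane. Hence

$$e_{\sigma(z)}(v)=R(z)e_z(v)\quad\text{whenever }e_z(v)\in\mathcal D.$$

Fix a compact set $\mathcal D'\subset\mathcal D$ with nonempty interior in $S^{k-1}$. By local injectivity, (2) holds at $z$ and at $\sigma(z)$ with $\rho$ independent of $z$. Taking $v=[\Phi(z+ta)-\Phi(z)]$, we obtain

$$[\sigma(z+ta)-\sigma(z)]\to R(z)a\quad\text{as }t\downarrow0,\tag{7}$$

uniformly for $z$ near $u$ and $a\in\mathcal D'$.

Let $\sigma_\varepsilon$ be mollifications of $\sigma$ by nonnegative kernels. Averaging preserves closed convex cones, and $R$ is continuous. So (7) puts $D\sigma_\varepsilon(z)a$ in a circular cone about $R(z)a$ whose aperture tends to zero uniformly with $\varepsilon$. A matrix that sends every $a\in\mathcal D'$ to a nonnegative multiple of $a$ is a nonnegative multiple of $I$. Compactness of the set of matrices of norm one now gives

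$$D\sigma_\varepsilon(z)=|D\sigma_\varepsilon(z)|\,\big(R(z)+o(1)\big)$$

uniformly. Thus (B) applies to $R(u)\sigma_\varepsilon$, and $\sigma$ is smooth with invertible derivative. Now (7) gives (6).

**Step 2:** *This transition is the reflection in a mirror.*

Write $\hat z=(z,|z|^2)\in\mathbb R^{k+1}$, and set

$$W=\widehat{\sigma(z)}-\hat z,\qquad\omega=2\lambda\,(w\cdot dz)/|w|^2.$$

By (6), $d\sigma=\lambda\,dz-\omega w$, and therefore $d|\sigma|^2=\lambda\,d|z|^2-\omega(|\sigma|^2-|z|^2)$. Together these say that

$$dW=(\lambda-1)\,d\hat z-\omega W.$$

Exterior differentiation gives

$$\big(d\lambda+(\lambda-1)\omega\big)\wedge d\hat z=(d\omega)\,W.$$

The vectors $\partial_1\hat z,\dots,\partial_k\hat z,W$ are independent, because $W-\sum w_i\partial_i\hat z=(0,|w|^2)$. Since $k\geqslant2$, it follows that $d\omega=0$ and $d\lambda+(\lambda-1)\omega=0$.

Locally write $\omega=d\chi/\chi$ with $\chi>0$. Then $\alpha=\chi(\lambda-1)$ is constant and $d(\chi W)=\alpha\,d\hat z$. Hence, for constants $b$ and $c$,

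$$\chi\,(\sigma-z)=\alpha z+b,\qquad\chi\,(|\sigma|^2-|z|^2)=\alpha|z|^2+c.$$

If $\alpha=0$, then $\sigma-z$ is parallel to $b\neq0$ and $b\cdot(\sigma+z)=c$. So $\sigma$ is the reflection in a hyperplane. If $\alpha\ne0$, choose the origin so that $b=0$. Then $\sigma=\lambda z$ and $\lambda|z|^2=c/\alpha$. Since $\lambda>0$, this is an inversion. In either case the fixed sphere meets the segment joining $u$ to $u'$, so it is a mirror.

By Lemma 3.2, *every transition is a product of reflections in mirrors*. The same is true of every symmetry, since a symmetry restricts to a transition at some point of $G$.

**Step 3:** *Local sheets.*

Fix $u_0\in\Omega$ and a ball $B_0$ centred at $u_0$ that contains no other point of its fibre. Let $V$ be an open ball about $\Phi(u_0)$ whose closure misses $\Phi(\partial B_0)$. Put $O=\operatorname{int}B_0\cap\Phi^{-1}(V)$.

The map $\Phi:O\cap G\to V\cap\operatorname{int}Y$ is a proper local homeomorphism from a nonempty set to a convex one. It is therefore a finite trivial covering. Let $s_1,\dots,s_q$ be its sections and $S_1,\dots,S_q$ their images, the *sheets*. By Step 2 and connectedness, $s_j=\gamma_js_1$ for distinct symmetries $\gamma_j$.

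At a point $y\in V\cap\operatorname{cl}Y$, the cluster set of $s_j$ is nonempty and connected, because $Y$ is convex. It lies in the finite set $Z_y\cap B_0$, so it is a single point. Thus each $s_j$ extends to a continuous section $V\cap\operatorname{cl}Y\to O$. In particular $\Phi(O)=V\cap Y$. As $B_0$ may be arbitrarily small, this proves (iv).

By continuity and the density of $G$,

$$Z_y\cap O=\{\gamma_1s_1(y),\dots,\gamma_qs_1(y)\}\quad(y\in V\cap Y),\qquad\gamma_ju_0=u_0.\tag{8}$$

**Step 4:** *Outside a set of codimension two, $\Sigma$ consists of simple folds.*

Call $z\in\Sigma$ *simple* if, near $z$, the set $\Sigma$ coincides with a sphere $M$ and $\Phi\circ\sigma_M=\Phi$. Let $\Sigma'$ be the set of the other points of $\Sigma$. It is closed in $\Omega$.

For $z\in O$ put $J(z)=\{j:s_j(\Phi(z))=z\}$. This nonempty set indexes the sheets that accumulate at $z$, and $J(z')\subset J(z)$ for $z'$ near $z$. Let $z\in\Sigma\cap O$. There are three cases.

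1. If $J(z)$ has one element, $\Phi$ is injective near $z$. Invariance of domain gives $z\in G$, so this case does not occur.

2. If $J(z)=\{i,j\}$, all points of $\Sigma$ near $z$ have this same index set and are fixed by $\tau=\gamma_j\gamma_i^{-1}$. The set $\Sigma$ separates $S_i$ from $S_j$ in every small ball about $z$. Hence $\tau$ is the reflection in a sphere $M$. Near $z$, the two sides of $M$ lie in $G$ and belong to different sheets, so $\Sigma=M$ there. Also $\Phi\circ\tau=\Phi$ on both sheets. Thus $z$ is simple.

3. If $J(z)$ contains distinct $i,j,l$, then $z$ is fixed by $\gamma_j\gamma_i^{-1}$ and $\gamma_l\gamma_i^{-1}$. These maps differ from each other and from the identity. Their common fixed points lie in a sphere of dimension at most $k-2$.

Consequently $\Sigma'$ is locally contained in finitely many spheres of dimension at most $k-2$. Removing such a closed set does not disconnect a domain.

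**Step 5:** *Continuation of symmetries.*

Let $\gamma$ be a symmetry. Since $k\geqslant2$, the set $\Omega\cap\gamma^{-1}\Omega$ is connected. Hence so is

$$D=(\Omega\cap\gamma^{-1}\Omega)\setminus(\Sigma'\cup\gamma^{-1}\Sigma').$$

Let $A$ be the nonempty open set of points of $D$ near which $\Phi\circ\gamma=\Phi$. We show that $A$ is closed in $D$. Take $z\in D\cap\operatorname{cl}A$, so that $\Phi(\gamma z)=\Phi(z)$.

If $z\in G$, the transition from $z$ to $\gamma z$ is Möbius and agrees with $\gamma$ on an open set. So it equals $\gamma$, and $z\in A$.

If $z\in\Sigma$, both $z$ and $\gamma z$ are simple. Near $z$ we have $\Sigma=M$ and $\gamma^{-1}\Sigma=M'$ for spheres $M$ and $M'$. There $\Phi$ is invariant under $\sigma_M$, and $\Phi\circ\gamma$ under $\sigma_{M'}$. In a small ball about $z$, the set $A$ meets one side of $M$, and by the previous case it contains that side. By continuity $\Phi\circ\gamma=\Phi$ on $M$ near $z$, which forces $M=M'$. Reflection extends the identity to the other side, so $z\in A$.

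Thus $A=D$, and by continuity $\Phi\circ\gamma=\Phi$ on $\Omega\cap\gamma^{-1}\Omega$.

Now suppose $\Phi(u)=\Phi(u')$. Carry out Step 3 at both points with a common $V$, and choose a section at each, say $s$ and $s'$. By Step 2 and connectedness, $s'=\gamma s$ for a symmetry $\gamma$. Evaluating at $\Phi(u)$ gives $u'=\gamma u$. This completes (i).

**Step 6:** *The local group.*

By Step 5, the symmetries fixing $u_0$ form a group $\Gamma(u_0)$, and by (8) it contains every $\gamma_j$. A symmetry that carries a point of $O$ into $O$ carries an open part of some $S_i$ into some $S_j$. It therefore equals $\gamma_j\gamma_i^{-1}$. Hence $\Gamma(u_0)$ is finite, and only finitely many mirrors meet $O$. By (8), the fibres in $O$ are the traces of the orbits of $\Gamma(u_0)$.

Let $Q\subset O$ be an open ball about $u_0$. Every sheet meets $Q$. The set $Q$ remains connected after removing the closed set of points in case 3 of Step 4. We can therefore pass from $S_1$ to any other sheet by crossing points of case 2. At each crossing, $\gamma_j\gamma_i^{-1}$ is a reflection in $\Gamma(u_0)$. So reflections generate $\Gamma(u_0)$, and the conjugacy recalled in Section 2 completes (iii).

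Finally, if $u_0\in\Sigma$, then $q\geqslant2$ by case 1, so a mirror passes through $u_0$. At a point of a mirror $\Phi$ is not locally injective. By Proposition 3.3, every point where $\Phi$ is not locally injective lies in $\Sigma$. This proves (ii). ∎
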